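# Translation and permutation invariance together account for the whole error of mean-field inference in wide deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference can ignore the data in wide Bayesian neural networks. Kurle et al. linked this failure to invariances of the likelihood and proposed correcting the evidence lower bound for translations and permutations of the weights. They showed that the correction is exact for a linear model with a single input. We show that it is asymptotically exact for networks with any number $L\ge2$ of hidden layers and any finite dataset. As the width grows, the KL divergence from the optimal corrected approximation to the true posterior over all weights tends to zero. Cyclic shifts of the hidden units suffice in place of all permutations, which gives an objective with an unbiased polynomial-time estimator. For Gaussian regression in fixed input dimension, with all permutations, polynomial width suffices. Both invariances are needed. With permutations alone, the predictive covariance of a tanh network stays at least as large as under the prior. With translations alone, a positive gap remains, and the predictive distribution can ignore the label of a single observation.

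## 1 Introduction

The exact posterior of a wide Bayesian neural network (BNN) makes the predictions of a Gaussian process posterior [12]. Its Gaussian mean-field approximation can behave very differently: for odd activations, the optimal approximation makes the predictions of the prior [4].

Kurle et al. [15] proposed an explanation. The likelihood is unchanged when hidden units are permuted, and when the weights of a unit are translated orthogonally to its inputs. A mean-field distribution does not share these invariances, and the evidence lower bound (ELBO) charges it an *invariance gap* for this. In a linear model with one input vector, removing the gap recovers the true posterior. For neural networks, their work leaves three questions open. Can the corrected objective be computed? Does its optimum recover the posterior? Which invariance is responsible?

We answer these questions for wide networks with at least two hidden layers. Sec. 3 gives the corrected objective as the expectation of an explicit function. Sec. 4 contains the main result: after correcting for both invariances, the optimal ELBO converges to the log evidence. Sec. 5 shows that neither correction achieves this alone.

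The two invariances play different roles in the proof. We plant a small network, whose output has approximately the posterior law, inside a wide network drawn from the prior. The planted units need very large outgoing weights to influence the next layer. The translation correction removes the cost of these weights, because it charges only for pre-activations. The planted units also need atypical pre-activations. The permutation correction removes that cost, because a wide random layer already contains similar units by chance. What remains is the KL divergence of the output.

All proofs are in the appendices, apart from a short one in Sec. 3.

## 2 Background

### 2.1 Variational Bayesian neural networks

**Network.** The rows of $X$ are distinct inputs $x_1,\dots,x_N\in\mathbb R^d$ with $|x_n|\le\rho$. Their first coordinate is $1$, which provides a first-layer bias. The activation $\phi$ is non-decreasing, Lipschitz and not affine; ReLU and tanh are examples. There are $L\ge2$ hidden layers of width $K$. We record each unit by its values on all $N$ inputs:

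$$A_1=X,\qquad h_{l,k}=A_lw_{l,k},\qquad z_{l,k}=\phi(h_{l,k}),\qquad A_{l+1}=K^{-1/2}[z_{l,1},\dots,z_{l,K}].$$

The output is $f=h_{L+1,1}=A_{L+1}w_{L+1,1}\in\mathbb R^N$. We write $H=(h_{l,k})_{l\le L,\,k\le K}$ for the hidden pre-activations. The prior is $p=\mathcal N(0,I)$.

**Posterior and approximation.** The likelihood $\ell(f)$ is continuous and satisfies $-C(1+|f|^2)\le\ln\ell(f)\le C$. This covers Gaussian, Student and logistic likelihoods. The evidence is $Z_K=\mathbb E_p\ell(f)$, the posterior is $\pi_K=\ell p/Z_K$, and

$$\mathcal L(q)=\mathbb E_q\ln\ell(f)-\mathrm{KL}[q\|p]=\ln Z_K-\mathrm{KL}[q\|\pi_K].\tag{1}$$

A *mean-field* distribution is $q_0=\prod_{l,k}\mathcal N(m_{l,k},V_{l,k})$ with all $V_{l,k}$ diagonal and positive definite.

### 2.2 Wide limit and data-related bound

Let $\hat\Sigma_l=A_lA_l^{\mathsf T}$. Under the prior, $\hat\Sigma_l$ converges to $\Sigma_l$ (see [20] or Lemma 1), where

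$$\Sigma_1=XX^{\mathsf T},\qquad\Sigma_{l+1}=\Phi(\Sigma_l),\qquad\Phi(S)=\mathbb E_{h\sim\mathcal N(0,S)}\,\phi(h)\phi(h)^{\mathsf T}.$$

Put $\Sigma=\Sigma_{L+1}$, $\hat\Sigma=\hat\Sigma_{L+1}$ and $\gamma=\mathcal N(0,\Sigma)$. Let $\lambda$ be the minimum of $1$ and the eigenvalues of $\Sigma_2,\dots,\Sigma_{L+1}$. Lemma 1 shows that $\lambda>0$.

Under the prior, $f$ converges in law to $\gamma$, so $Z_K\to Z_\infty=\mathbb E_\gamma\ell$. The limiting posterior of $f$ is $\pi_\infty=\ell\gamma/Z_\infty$. For the *Gaussian likelihood* $\ell(f)=\mathcal N(y;f,\sigma^2I)$,

$$\pi_\infty=\mathcal N(\mu_*,C_*),\qquad C_*=\Sigma(I+\Sigma/\sigma^2)^{-1},\qquad\mu_*=C_*y/\sigma^2.\tag{2}$$

By (1), if $\mathrm{KL}[q\|\pi_K]$ is bounded in $K$, then so is $\mathrm{KL}[q\|p]$. This is the data-related bound of [4, 15]. Together with the standard inequality

$$q(E)\le\frac{\mathrm{KL}[q\|p]+\ln2}{\ln(1/p(E))},\tag{3}$$

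it shows that events of vanishing prior probability have vanishing probability under such $q$.

## 3 Invariance-abiding approximations for layered models

**Averaging over equivalent weights.** Let $G$ be a group of permutations of the units within each hidden layer, and let $q^G$ be the average of $q_0$ over $G$. We use the group $G_{\rm all}$ of all $(K!)^L$ permutations. We also use the group $G_{\rm cyc}$ of the $K$ shifts $k\mapsto k+c\bmod K$, applied to all hidden layers at once.

A translation adds to each $w_{l,k}$ a vector in $\ker A_l$. Two weight vectors differ by a translation exactly when they have the same $(H,f)$. We average over translations according to the prior:

$$(Tq)(dw)=\int p(dw\mid H,f)\,q(dH,df),\qquad q_{\rm mix}=Tq^G.\tag{4}$$

In the notation of [15], $q_0\propto p\,g_0$ and $q_{\rm mix}\propto p\,g_{\rm mix}$, where $g_{\rm mix}$ is an average of $g_0$ over equivalent weights. Kurle et al. average translations with a flat measure, which agrees with (4) in their isotropic linear model. We use the prior because it preserves the law of $f$ for every $q_0$, and the flat measure does not. For example, take $f=w_1+w_2$ and let $g_0$ have variances $1$ and $3$. Flat averaging changes the variance of $f$ from $5/4$ to $4/3$.

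**Corrected objective.** With Gaussian densities taken on the range of $A_l$, define

$$\Lambda(H,f)=\prod_{l=1}^{L+1}\prod_k\frac{\mathcal N(h_{l,k};\,A_lm_{l,k},\,A_lV_{l,k}A_l^{\mathsf T})}{\mathcal N(h_{l,k};\,0,\,A_lA_l^{\mathsf T})},\qquad\bar\Lambda(H,f)=\frac1{|G|}\sum_{g\in G}\Lambda(gH,f).$$

**Proposition 1.** *The density of $q_{\rm mix}$ with respect to $p$ is $\bar\Lambda$, and*

$$\mathcal L(q_{\rm mix})=\mathbb E_{q_0}\big[\ln\ell(f)-\ln\bar\Lambda(H,f)\big]=\mathcal L(q_0)+\mathrm{KL}[q_0\|q_{\rm mix}].\tag{5}$$

*Proof.* Given the earlier layers, the units of layer $l$ are independent Gaussians under both $q_0$ and $p$, with the displayed parameters. Hence $\Lambda$ is the likelihood ratio of the two laws of $(H,f)$. Since $p$ is $G$-invariant, $q_{\rm mix}=\bar\Lambda p$. Both $\ell$ and $\bar\Lambda$ are $G$-invariant functions of $(H,f)$, so they have the same laws under $q_0$ and $q_{\rm mix}$. This gives the first equality. The second follows from $\mathrm{KL}[q_0\|q_{\rm mix}]=\mathrm{KL}[q_0\|p]-\mathbb E_{q_0}\ln\bar\Lambda$. ∎

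The last term of (5) is the invariance gap. For $G_{\rm cyc}$, the sum defining $\bar\Lambda$ has $K$ terms. One draw from $q_0$ then gives an unbiased estimate of (5) in a number of operations polynomial in $K,N,d,L$.

**Prediction.** To sample from $Tq_0$, draw $w\sim q_0$ and $w'\sim p$ independently. For each unit, replace the component of $w_{l,k}$ in $\ker A_l$ by that of $w'_{l,k}$. Permutations do not change the network function, so this also samples the predictions of $q_{\rm mix}$. The replacement has no effect on the training inputs, but it is needed at new inputs.

**Remaining gaps.** With all infima taken over mean-field $q_0$, we study

$$\Delta_K(T,G)=\inf\mathrm{KL}[Tq^G\|\pi_K],\qquad\Delta_K(T)=\inf\mathrm{KL}[Tq_0\|\pi_K],\qquad\Delta_K(G)=\inf\mathrm{KL}[q^G\|\pi_K].$$

## 4 Correcting for both invariances

### 4.1 Recovery of the posterior

**Theorem 1.** *For every depth $L\ge2$ and every activation, dataset and likelihood as in Sec. 2.1,*

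$$\Delta_K(T,G_{\rm all})\le\Delta_K(T,G_{\rm cyc})\longrightarrow0\qquad(K\to\infty).$$

Thus any sequence of parameters that maximises (5) up to $o(1)$ satisfies $\mathrm{KL}[q_{\rm mix}\|\pi_K]\to0$. This is the divergence over all the weights, without normalisation by their number. By Pinsker's inequality, the approximate and exact predictive laws merge in total variation, uniformly over all finite sets of test inputs. The depth assumption cannot be dropped: the statement fails for ReLU networks with one hidden layer (App. C).

**Theorem 2.** *Let the likelihood be Gaussian, and suppose that $\phi$ is twice continuously differentiable with $\phi'>0$ on some open interval. There is $C=C(\phi,L,d,\rho)$ such that, for all $\varepsilon\in(0,1)$,*

$$K\ge\left(\frac{2+N+|y|+\sigma^{-1}+\lambda^{-1}}{\varepsilon}\right)^{C}\quad\Longrightarrow\quad\Delta_K(T,G_{\rm all})\le\varepsilon.$$

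ReLU and tanh both satisfy the additional assumption.

### 4.2 Planted approximations

Both theorems use the following mean-field distributions. The first $r$ units of each hidden layer are *planted*, and all other hidden units have prior weights. With independent standard Gaussian scalars $\xi_i$ and vectors $\omega_{l,i}$, set

$$w_{1,i}=m_{1,i}+\delta_i\xi_ie_1+\tau_1\omega_{1,i},\qquad w_{l,i}=\sqrt K\,c_{l,i}+\tau_l\omega_{l,i}\quad(2\le l\le L+1)\tag{6}$$

for the planted units and the output. Here $c_{l,i}$ is supported on the first $r$ coordinates, $0\le\delta_i\le\frac12$, and $0<\tau_l\le1$. The weights are independent Gaussians, as required. The pre-activations are

$$h_{l,i}=u_{l,i}+\tau_lA_l\omega_{l,i},\qquad u_{1,i}=Xm_{1,i}+\delta_i\xi_i\mathbf 1,\qquad u_{l,i}=\sum_{j\le r}c_{l,i,j}\,z_{l-1,j}.$$

We call $u_{l,i}$ the *shift* of the unit, and write $\mu=u_{L+1,1}$ and $t=\tau_{L+1}$ for the output.

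The uncorrected ELBO charges at least $\frac K2\sum|c_{l,i}|^2$ for (6). Lemma 3 shows that the corrected ELBO charges at most

$$\mathrm{KL}[q_{\rm mix}\|p]\le R_G+\tfrac12\mathbb E\,\mu^{\mathsf T}\hat\Sigma^+\mu+\tfrac N2(t^2-1-\ln t^2)-I(\xi;f).\tag{7}$$

Here $I(\xi;f)$ is the mutual information, and $R_G$ measures how detectable the planted units are after a random permutation. In our constructions $R_G$ tends to zero, and the other three terms together approach the KL divergence from the law of $f$ to $\gamma$.

For Theorem 1 we plant a fixed network with little noise in its hidden units. Suppressing the noise of a unit on all $N$ inputs makes its likelihood ratio exponentially large in $N$. For Theorem 2 we therefore keep the full prior noise in layers $2,\dots,L$. We shift many units slightly, and the next layer recovers the signal by averaging them.

## 5 Correcting for one invariance

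### 5.1 Translation invariance

**Theorem 3.** *Let the likelihood be Gaussian and put $\kappa=\mu_*^{\mathsf T}C_*^{-1}\mu_*$.*

*(a) If $\Sigma$ is not a multiple of the identity, then $\liminf_K\Delta_K(T)>0$.*

*(b) If $\phi$ is odd, then $\liminf_K\Delta_K(T)\ge\frac12\min(\kappa,1)$.*

*(c) If $\phi$ is odd, $N=1$ and $|y|\le\sigma$, then $f$ converges in law to $\mathcal N(0,C_*)$ along every sequence that attains $\Delta_K(T)$ up to $o(1)$.*

Part (a) covers ReLU whenever $N\ge2$, since $\Sigma$ then has positive off-diagonal entries. Part (b) covers tanh whenever $y\ne0$. Part (c) concerns a single input, where the translation correction is exact for the linear model [15]. For the network, the corrected optimum has the right variance, but its limit does not depend on $y$.

### 5.2 Permutation invariance

Let $\bar z=\mathbb E_{h\sim\mathcal N(0,\Sigma_L)}\phi(h)$, let $\Pi$ be the orthogonal projection onto $\bar z^\perp$, and put $\Sigma_\perp=\Pi\Sigma\Pi$. For odd $\phi$ we have $\bar z=0$ and $\Sigma_\perp=\Sigma$.

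**Theorem 4.** *Along any sequence of mean-field distributions with $\mathrm{KL}[q^{G_{\rm all}}\|p]$ bounded,*

$$\liminf_K\mathrm{Var}(v^{\mathsf T}f)\ge v^{\mathsf T}\Sigma v-(v^{\mathsf T}\bar z)^2\qquad\text{for all }v\in\mathbb R^N.\tag{8}$$

*For the Gaussian likelihood,*

$$\liminf_K\Delta_K(G_{\rm all})\ge\tfrac12\big[\operatorname{tr}\Sigma_\perp/\sigma^2-\ln\det(I+\Sigma_\perp/\sigma^2)\big],\tag{9}$$

*which is positive if $N\ge2$ or if $\phi$ is odd.*

By the data-related bound, (8) applies to the optimum for every likelihood of Sec. 2.1. Permutations can refund at most $LK\ln K$ nats. This is too little to reduce the noise in the $K^2$ weights that feed the last hidden layer.

## 6 Related work

The invariance gap and the proposal to correct for both invariances are due to Kurle et al. [15]. Symmetrised posteriors also appear in Moore [21] and in Dziugaite and Roy [5]. Gelberg et al. [8] prove that permutation symmetrisation strictly improves the ELBO of a non-invariant approximation, and they train a sampled lower bound. Decompositions like the second equality in (5) are known in PAC-Bayes theory [1, 18]. These results show that a correction tightens the bound, but they do not determine the gap that remains. The conditional Gaussian laws in $\Lambda$ are those of the local reparameterisation trick [14].

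Foong et al. [7] and Farquhar et al. [6] prove universality results for the predictions of deep mean-field networks. Lemma 4 is a result of this kind, and it borrows from [6] the use of first-layer units as noise sources. Universality does not control the KL term, and Coker et al. [4] show that the uncorrected optimum can still collapse.

Other remedies change the objective or the family in different ways. Tempering reweights the KL term [13]. Zhang and Randrianarisoa [25] show that, in shallow linear networks, no power-law temperature schedule recovers both the posterior mean and the posterior variance. Function-space objectives [24] involve a divergence that is difficult to evaluate [3]. Global inducing points [22] make the weights of each layer depend on the earlier layers. Our objective keeps the mean-field parameters and remains a lower bound on the evidence of the original model.

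Lemma 2 is a form of the soft-covering argument [10, 26]. Han and Niles-Weed [9] and Liang and Han [17] compare permutation mixtures of product measures with i.i.d. laws. The idea that a wide random network contains the parts of any small network also underlies the strong lottery ticket theorem [19].

## 7 Conclusion

In wide networks with at least two hidden layers, correcting for translation and permutation invariance removes the entire error of Gaussian mean-field inference. Correcting for either one alone does not. This confirms the explanation of Kurle et al. and shows that it depends on the two invariances acting together.

The results concern global optima in the Gaussian process scaling. We have not shown that gradient ascent finds these optima, or that the estimator of (5) has small variance. The polynomial width bound uses $G_{\rm all}$ rather than the tractable group $G_{\rm cyc}$, and its exponent grows with the input dimension.

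## A Notation and kernel estimates

We write $S^+$ for the pseudo-inverse, $\|S\|$ for the operator norm, $e_n$ for basis vectors and $\mathbf 1$ for the all-ones vector. The letter $\omega$ denotes an independent standard Gaussian of the appropriate dimension.

We use the standard properties of the KL divergence [16, 23]: the chain rule, convexity, data processing, lower semicontinuity under weak convergence, and the Donsker–Varadhan inequality $\mathrm{KL}[q\|\nu]\ge\mathbb E_qU-\ln\mathbb E_\nu e^U$.

We also use Hornik's theorem [11, Thm. 1]. If $\chi$ is bounded and non-constant, then the functions $\chi(\alpha^{\mathsf T}x+b)$ span a dense subspace of $L^2(\nu)$ for every finite measure $\nu$ on $\mathbb R^k$. Since $\phi$ is Lipschitz and not affine, we can fix $\beta$ such that $\chi=\phi(\cdot+\beta)-\phi$ is bounded and non-constant.

For a planted distribution (6), let $B\ge1$ bound the $\ell^1$ norms of all $m_{1,i}$ and $c_{l,i}$. Put $a=2^{-L-1}$.

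**Lemma 1.** *The constants below depend only on $\phi,L,\rho$ and the index $j$.*

*(a) The vectors $\phi(Xm)$, $m\in\mathbb R^d$, span $\mathbb R^N$, and $\lambda>0$.*

*(b) Under the prior, and under (6) when $K\ge(rB^{2L})^2$, every entry of $\hat\Sigma_l-\Sigma_l$ has $L^j$ norm at most $C_jK^{-a}$, for all $j\ge2$.*

*(c) Under the prior, all these entries are at most $CK^{-a}$ in absolute value with probability at least $1-CN^2e^{-\sqrt K/C}$.*

*Proof.* (a) Apply Hornik's theorem with $\chi$ to the counting measure on the inputs. This gives the spanning claim, and hence $\Sigma_2\succ0$. Suppose $\Sigma_l\succ0$ and $v^{\mathsf T}\Sigma_{l+1}v=0$. Then $\sum_nv_n\phi(h_n)=0$ for all $h\in\mathbb R^N$, which forces $v=0$.

(b) By Minkowski's inequality and induction, each coordinate of each $z_{l,k}$ has $L^j$ norm at most $C_jB^l$. The planted units therefore contribute at most $C_jrB^{2L}/K\le C_jK^{-1/2}$ in $L^j$ to an entry of $\hat\Sigma_{l+1}$.

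Given the earlier layers, the other units of layer $l$ are i.i.d. $\mathcal N(0,\hat\Sigma_l)$. By induction, the entries of $\hat\Sigma_l$ have bounded moments of all orders. The Marcinkiewicz–Zygmund inequality then bounds each entry of $\hat\Sigma_{l+1}-\Phi(\hat\Sigma_l)$ by $C_jK^{-1/2}$ in $L^j$.

An entry of $\Phi(S)$ depends only on a submatrix of $S$ of size at most $2\times2$. Couple the Gaussians through matrix square roots and use $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$. This shows that the entry changes by at most $C(\eta^{1/2}+\eta)$ when the submatrix moves a distance $\eta$ from that of $\Sigma_l$. The exponent of $K$ is thus at worst halved in each layer.

(c) Use the same induction, with Bernstein's inequality at deviation $K^{-1/4}$ and a union bound over the entries. ∎

Let $\Omega$ be the event that $\hat\Sigma_l\succeq\frac\lambda2I$ for $2\le l\le L+1$. In the setting of (b), if also $K^a\ge(N/\lambda)^2$, Markov's inequality gives

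$$\mathbb P(\Omega^c)\le C_jK^{-j}\qquad\text{for every }j.\tag{10}$$

Put $D_{l,i}=u_{l,i}^{\mathsf T}\hat\Sigma_l^+u_{l,i}$. The matrix $A_l^{\mathsf T}\hat\Sigma_l^+A_l$ is an orthogonal projection, so

$$D_{1,i}\le|m_{1,i}+\delta_i\xi_ie_1|^2,\qquad D_{l,i}\le\tfrac2\lambda|u_{l,i}|^2+KB^2\,1_{\Omega^c}\quad(l\ge2).\tag{11}$$

## B The KL divergence of a planted approximation

**Lemma 2.** *Let $\Lambda_1,\dots,\Lambda_M$ be probability densities with respect to a probability measure $\nu$, with $\mathbb E_\nu\Lambda_b\Lambda_{b'}=1$ for $b\ne b'$. Then*

$$\mathrm{KL}\Big[\tfrac1M\textstyle\sum_b\Lambda_b\nu\,\Big\|\,\nu\Big]\le\frac2M\sum_b\mathbb E_{\Lambda_b\nu}\ln(1+\Lambda_b/M).$$

*Proof.* The left side is the average over $b$ of $\mathbb E_{\Lambda_b\nu}\ln(x+Y)$, where $x=\Lambda_b/M$ and $Y=\sum_{b'\ne b}\Lambda_{b'}/M$. We have

$$\ln(x+Y)\le\ln_+x+\ln(\min(x,1)+Y)\le\ln_+x+\min(x,1)+Y-1.$$

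Now use $\mathbb E_{\Lambda_b\nu}Y\le1$ and $\ln_+x+\min(x,1)\le2\ln(1+x)$. ∎

For a planted hidden unit, let $\Lambda_{l,i}$ be the density of $\mathcal N(u_{l,i},\tau_l^2\hat\Sigma_l)$ with respect to $\mathcal N(0,\hat\Sigma_l)$, evaluated at $h_{l,i}$. Put $M=\lfloor K/r\rfloor$.

**Lemma 3.** *Inequality (7) holds with*

$$R_{G_{\rm cyc}}=2\,\mathbb E\ln\Big(1+\frac1M\prod_{l\le L,\,i\le r}\Lambda_{l,i}\Big),\qquad R_{G_{\rm all}}=2\sum_{l\le L,\,i\le r}\mathbb E\ln\Big(1+\frac{\Lambda_{l,i}}M\Big),$$

*where all expectations are under $q_0$.*

*Proof.* Let $g$ be an independent random element of $G$, with a law chosen below. Let $\tilde q$ be the law of $(gH,f)$, and let $\tilde q^\xi$ be its conditional law given $\xi$. We also write $p$ for the prior law of $(H,f)$. Averaging $\tilde q$ over $G$ gives the law of $(H,f)$ under $q_{\rm mix}$. By convexity and data processing,

$$\mathrm{KL}[q_{\rm mix}\|p]\le\mathrm{KL}[\tilde q\|p]=\mathbb E\,\mathrm{KL}[\tilde q^\xi\|p]-I(\xi;(gH,f))\le\mathbb E\,\mathrm{KL}[\tilde q^\xi\|p]-I(\xi;f).$$

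All terms are finite, because the corresponding divergence on the weights is finite.

Split $\mathrm{KL}[\tilde q^\xi\|p]$ by the chain rule into a hidden part and an output part. Conditioning additionally on $g$ can only increase the output part. Its expectation is therefore at most

$$\mathbb E\,\mathrm{KL}[\mathcal N(\mu,t^2\hat\Sigma)\|\mathcal N(0,\hat\Sigma)]\le\tfrac12\mathbb E\mu^{\mathsf T}\hat\Sigma^+\mu+\tfrac N2(t^2-1-\ln t^2).$$

It remains to bound the hidden part for fixed $\xi$.

For $G_{\rm cyc}$, let $g$ be uniform on the shifts by $0,r,\dots,(M-1)r$. These move the planted units to $M$ disjoint blocks. The density $\Lambda_b$ for the $b$th shift is the product of the ratios $\Lambda_{l,i}$ computed in block $b$. For $b\ne b'$, the product $\Lambda_b\Lambda_{b'}$ is the density of a network in which both blocks are planted, so it integrates to one. Lemma 2 gives the claim.

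For $G_{\rm all}$, choose $r$ disjoint blocks of $M$ positions in each layer. Let $g$ send planted unit $i$ to a uniform position in block $i$, independently over units and layers, with the other units filling the remaining positions in order. Apply the chain rule over layers. Condition additionally on the positions in the earlier layers, which again can only increase the divergence. The blocks of layer $l$ are then independent. Each consists of $M$ i.i.d. $\mathcal N(0,\hat\Sigma_l)$ vectors, of which one, chosen uniformly, is tilted by $\Lambda_{l,i}$. Apply Lemma 2 to each block and sum. ∎

## C Proof of Theorem 1

The first inequality follows from convexity, since $\pi_K$ is permutation invariant.

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians and put $\zeta_i=\phi(\xi_i/2)$. Let $\mathcal V_1$ be the span of the vectors $\phi(Xm)$ and $\zeta_i\mathbf 1$, and let $\mathcal V_{l+1}$ be the span of $\phi(\mathcal V_l)$. Each $F\in\mathcal V_L$ is the value of $\mu$ in some network (6), with $r$ and $B$ independent of $K$, when $\tau_1,\dots,\tau_L$ are set to zero.

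**Lemma 4.** *For $l\ge2$, $\mathcal V_l$ is dense in the space $\mathcal H$ of square-integrable $\mathbb R^N$-valued functions of $\zeta$.*

*Proof.* By Lemma 1(a), $\mathcal V_1$ contains all deterministic vectors. For finitely supported $\alpha$, the space $\mathcal V_2$ therefore contains

$$\phi\big((\alpha^{\mathsf T}\zeta+b)\mathbf 1+\beta e_n\big)-\phi\big((\alpha^{\mathsf T}\zeta+b)\mathbf 1\big)=\chi(\alpha^{\mathsf T}\zeta+b)\,e_n.$$

Hornik's theorem and martingale convergence show that $\mathcal V_2$ is dense.

If $\mathcal V_l$ is dense, the closure of $\mathcal V_{l+1}$ contains $\phi(\mathcal H)$, because $\phi$ is Lipschitz. For every event $E$ determined by $\zeta$, it thus contains $\phi(b\mathbf 1+\beta1_Ee_n)-\phi(b\mathbf 1)=\chi(b)1_Ee_n$. Choose $b$ with $\chi(b)\ne0$. These vectors span a dense subspace. ∎

**A fixed planted network.** Fix $F\in\mathcal V_L$ and $t\in(0,1)$. Plant the corresponding network with $\tau_1=\dots=\tau_L=1/\ln K$. By Lemma 1(b), the vectors $A_l\omega_{l,i}$ have bounded moments. All shifts therefore converge in every $L^j$ to their noise-free values, and in particular $\mu\to F$. Representing the output as $f=\mu+t\hat\Sigma^{1/2}\omega$, we obtain

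$$f\longrightarrow f^\circ:=F+t\Sigma^{1/2}\omega\qquad\text{in }L^2.$$

Hence $\mathbb E\ln\ell(f)\to\mathbb E\ln\ell(f^\circ)$. By (10) and (11), all $D_{l,i}$ are bounded in $L^2$. In particular, $\mathbb E\mu^{\mathsf T}\hat\Sigma^+\mu\to\mathbb EF^{\mathsf T}\Sigma^{-1}F$.

For a planted hidden unit,

$$\ln\Lambda_{l,i}\le N\ln\ln K+\tfrac12h_{l,i}^{\mathsf T}\hat\Sigma_l^+h_{l,i}.$$

The last term is at most $D_{l,i}$ plus a variable that is conditionally chi-squared with at most $N$ degrees of freedom. Thus $\prod\Lambda_{l,i}\le(\ln K)^{NLr}e^U$, where $U\ge0$ is bounded in $L^2$. Since $M$ grows linearly in $K$, the variable $\ln(1+M^{-1}\prod\Lambda_{l,i})$ tends to zero in probability and is eventually at most $\ln2+U$. It follows that $R_{G_{\rm cyc}}\to0$.

Lemma 3 and lower semicontinuity of mutual information now give

$$\limsup_K\mathrm{KL}[q_{\rm mix}\|p]\le\mathbb E\,\mathrm{KL}[\mathcal N(F,t^2\Sigma)\|\gamma]-I(\xi;f^\circ)=\mathrm{KL}[\mathrm{law}(f^\circ)\|\gamma].\tag{12}$$

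Therefore

$$\liminf_K\sup_{q_0}\mathcal L(q_{\rm mix})\ge J_t(F):=\mathbb E\ln\ell(f^\circ)-\mathrm{KL}[\mathrm{law}(f^\circ)\|\gamma].\tag{13}$$

**Choice of the network.** The equality in (12) holds for every $F\in\mathcal H$, and $I(\xi;f^\circ)=I(F;f^\circ)$. It shows that $J_t$ is lower semicontinuous on $\mathcal H$. By Lemma 4, (13) thus holds for all $F\in\mathcal H$.

The $\zeta_i$ are i.i.d. and non-degenerate, so their joint law has no atoms. Hence some $Y\in\mathcal H$ has law $\pi_\infty$. Take $F=\sqrt{1-t^2}\,Y$. The Markov kernel that maps $Y$ to $f^\circ$ preserves $\gamma$, so $\mathrm{KL}[\mathrm{law}(f^\circ)\|\gamma]\le\mathrm{KL}[\pi_\infty\|\gamma]$. Letting $t\to0$ in (13) gives

$$\liminf_K\sup_{q_0}\mathcal L(q_{\rm mix})\ge\mathbb E_{\pi_\infty}\ln\ell-\mathrm{KL}[\pi_\infty\|\gamma]=\ln Z_\infty.$$

Since $Z_K\to Z_\infty$, equation (1) completes the proof. ∎

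**One hidden layer is not enough.** Take $L=1$, ReLU, and the inputs $(1,s)$ for $s\in\{-1,0,1\}$, with outputs $f_s$. By [7, Thm. 1], every mean-field distribution satisfies $\mathrm{Var}f_0\le\mathrm{Var}f_{-1}+\mathrm{Var}f_1$. The same holds for $q_{\rm mix}$, which has the same law of $f$.

Let $\ell(f)=\exp(-(f_{-1}^2+f_1^2)/2\sigma^2)$ with $2\sigma^2<\lambda$, and suppose that $\mathrm{KL}[q_{\rm mix}\|\pi_K]\to0$. Then $f$ converges in law to $\pi_\infty$, so $\liminf\mathrm{Var}f_0\ge\lambda$. Apply the Donsker–Varadhan inequality to $\theta(f_{-1}^2+f_1^2)$, and let $K\to\infty$ and then $\theta\downarrow0$. This gives $\limsup\mathbb E(f_{-1}^2+f_1^2)\le2\sigma^2$, a contradiction.

## D Proof of Theorem 2

**Conventions.** Put $P=3(2+N+|y|+\sigma^{-1}+\lambda^{-1})/\varepsilon$. At the cost of increasing the exponent in the theorem, we may enlarge $P$ to exceed any constant depending on $\phi,L,d,\rho$. We take $\delta=P^{-c_0}$ and $K\ge P^C$, choosing first $c_0$ and then $C$ sufficiently large.

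The letter $c$ denotes constants that depend only on $\phi,L,d,\rho$, and not on $c_0$ or $C$. We write $\tilde O(x)$ for a random quantity whose $L^j$ norm is at most $C_jP^cx$ for every $j$, with $c$ independent of $j$.

The construction below has $r\le P^c\delta^{-4}$ and $B\le P^c/\delta$. Unused planted units are given zero coefficients. For large $C$, Lemma 1(b) and (10) apply, and $\|\hat\Sigma_l-\Sigma_l\|^{1/2}=\tilde O(\delta^2)$.

**Target.** Let $t^{-2}=2(1+\|\Sigma\|/\sigma^2)$, so that $C_*\succeq2t^2\Sigma$. With $\xi\sim\mathcal N(0,I_N)$, put

$$F=\mu_*+(C_*-t^2\Sigma)^{1/2}\xi.$$

Then $f^\circ=F+t\Sigma^{1/2}\omega$ has law $\pi_\infty$. We construct a planted network with $\mu=F+\tilde O(\delta)$.

**Smoothed activations.** Let $\psi_s(x)=\mathbb E\phi(x+s\omega)$. Since $1\le|x_n|\le\rho$, the numbers $s_{l,n}=(\Sigma_l)_{nn}^{1/2}$ lie in a compact interval $\mathcal I\subset(0,\infty)$ that depends only on $\phi,L,\rho$. Uniformly over $s\in\mathcal I$, each derivative of $\psi_s$ of positive order is bounded. By monotonicity of $\phi$, the derivative $\psi_s'(0)$ is also bounded away from zero.

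Each $\psi_s$ is real analytic. It is not affine, because Gaussian convolution is injective. By compactness there is $k_0$ such that $\max_{2\le k\le k_0}|\psi_s^{(k)}(0)|\ge1/c$ on $\mathcal I$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $k_0$ give

$$\max_{0\le x\le b}|\psi_s'(x)-\psi_s'(0)|\ge b^{k_0-1}/c$$

for all sufficiently small $b$, uniformly in $s\in\mathcal I$. We can therefore choose $\beta_n\in[0,\sqrt\lambda/2]$ such that

$$\alpha_n:=\psi'_{s_{2,n}}(\beta_n)-\psi'_{s_{2,n}}(0)\qquad\text{satisfies}\qquad|\alpha_n|\ge P^{-c}.$$

**First layer.** Take $\tau_1=\delta^2$. In the expectation that defines $\Sigma_2$, weights with $|w|^2>c\ln P$ contribute at most $\lambda/2$ in norm, for suitable $c$. Apply Carathéodory's theorem to the remaining part. It gives at most $N^2+1$ vectors $m_i$ with

$$|m_i|^2\le c\ln P,\qquad\sum_i\phi(Xm_i)\phi(Xm_i)^{\mathsf T}\succeq\tfrac\lambda2I.$$

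Plant units with these means and with $\delta_i=0$. Every deterministic vector of norm at most $P^c$ is then a combination of their activations up to an error $\tilde O(\delta^2)$. The coefficients have $\ell^1$ norm at most $P^c$, with a larger $c$.

Let $b_0$ lie in the interval where $\phi$ is smooth. Plant $N$ further units with mean $b_0e_1$ and $\delta_i=\delta$, driven by the coordinates of $\xi$. Since $\phi$ is globally Lipschitz, its first-order Taylor remainder at $b_0$ is bounded by a quadratic on all of $\mathbb R$. These units therefore have activations

$$\big(\phi(b_0)+\delta\phi'(b_0)\xi_i\big)\mathbf 1+\tilde O(\delta^2).$$

**Averaging.** Take $\tau_l=1$ for $2\le l\le L$. A *bundle* is a set of $\lceil\delta^{-4}\rceil$ planted units in one layer with a common shift $u$. Given the earlier layers, these units are i.i.d. $\mathcal N(u,\hat\Sigma_l)$. By the Marcinkiewicz–Zygmund inequality, their average activation is

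$$\big(\psi_{s_{l,n}}(u_n)\big)_{n\le N}+\tilde O(\delta^2).\tag{14}$$

**Second layer.** Let $\Gamma_l=\mathrm{Diag}(\psi'_{s_{l,n}}(0))_{n\le N}$ and $\tilde F=(\Gamma_3\cdots\Gamma_L)^{-1}F$, where the empty product is the identity. For each $n$ and each $\theta,\theta'\in\{0,1\}$, use the first layer to plant a bundle with shift

$$\theta\,\delta\tilde F_n\mathbf 1+\theta'\beta_ne_n+\tilde O(\delta^2).$$

Add the four averages (14) with signs $(-1)^{\theta+\theta'}$. All coordinates other than $n$ cancel up to $\tilde O(\delta^2)$. By Taylor's theorem, the sum is $\alpha_n\delta\tilde F_ne_n+\tilde O(\delta^2)$. Dividing by $\alpha_n$ and summing over $n$ gives a combination of second-layer activations

$$v_2=\delta\tilde F+\tilde O(\delta^2).$$

**Later layers.** For $3\le l\le L$, plant one bundle with shift $v_{l-1}$ and one with shift zero. The difference of their averages is $v_l=\Gamma_lv_{l-1}+\tilde O(\delta^2)$. Finally, set $\mu=v_L/\delta$. Then

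$$\mu=F+\tilde O(\delta),\qquad f=f^\circ+\tilde O(\delta).\tag{15}$$

**Cost of the planted units.** For a first-layer unit, data processing for the chi-squared divergence and a Gaussian integral give

$$\mathbb E\Lambda_{1,i}\le\tau_1^{-d}\,\mathbb E\exp\big(|m_{1,i}+\delta_i\xi_ie_1|^2\big)\le\delta^{-2d}P^c.$$

For a later unit, write $D=D_{l,i}$. Given the earlier layers, $\ln\Lambda_{l,i}\sim\mathcal N(D/2,D)$. If $D\le1$, the conditional mean of $\Lambda_{l,i}$ is at most $e$. If $D>1$, the conditional mean of $\ln(1+\Lambda_{l,i})$ is at most $3D$. Hence

$$\mathbb E\ln(1+\Lambda_{l,i}/M)\le e/M+3\,\mathbb E[D\,1_{D>1}].$$

The shifts satisfy $|u_{l,i}|\le\sqrt\lambda/2+\tilde O(\delta)$. On $\Omega$, the event $D>1$ requires the $\tilde O(\delta)$ term to exceed $\sqrt\lambda/5$. For $c_0$ large, (10), (11) and Markov's inequality give $\mathbb ED^2\le P^c$ and $\mathbb P(D>1)\le C_jP^{-j}$ for every $j$. By Cauchy–Schwarz,

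$$R_{G_{\rm all}}\le LrP^c\big(\delta^{-2d}/M+C_jP^{-j/2}\big)\le1/P,$$

once $j$ and $C$ are large enough in terms of $c_0$.

**Cost of the output.** Averaging $\mathcal N(\,\cdot\,;F,t^2\Sigma)$ over $\xi$ gives $\pi_\infty$. The variational bound on mutual information [2] therefore yields

$$I(\xi;f)\ge\mathbb E\big[\ln\mathcal N(f;F,t^2\Sigma)-\ln\pi_\infty(f)\big],$$

with equality when $f$ is replaced by $f^\circ$. This integrand and $\ln\ell(f)$ are quadratic polynomials in $(\xi,f)$ whose non-constant coefficients are at most $P^c$. By (15), replacing $f$ by $f^\circ$ changes their expectations by at most $P^c\delta$.

Similarly, $\mathbb E\mu^{\mathsf T}\hat\Sigma^+\mu\le\mathbb EF^{\mathsf T}\Sigma^{-1}F+P^c\delta$. Here we use $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le2\lambda^{-2}\|\hat\Sigma-\Sigma\|$ on $\Omega$, and (10) and (11) on its complement. Lemma 3 and the equality in (12) now give

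$$\mathcal L(q_{\rm mix})\ge\mathbb E_{\pi_\infty}\ln\ell-\mathrm{KL}[\pi_\infty\|\gamma]-1/P-P^c\delta\ge\ln Z_\infty-2/P.$$

**The evidence.** We have $Z_K=\mathbb E_p\,\mathcal N(y;0,\hat\Sigma+\sigma^2I)$. On positive semidefinite matrices, the function $S\mapsto\ln\mathcal N(y;0,S+\sigma^2I)$ is $P^c$-Lipschitz. It equals $\ln Z_\infty$ at $\Sigma$ and never exceeds $\ln Z_\infty+P^c$. By Lemma 1(c),

$$Z_K/Z_\infty\le\exp(P^cK^{-a})+\exp(P^c-\sqrt K/c)\le1+1/P.$$

By (1), $\mathrm{KL}[q_{\rm mix}\|\pi_K]\le3/P\le\varepsilon$. ∎

## E Proof of Theorem 3

Under any mean-field $q_0$, the law of $f$ given $H$ is $\mathcal N(\mu,S)$, where

$$\mu=\sum_km_kz_{L,k},\qquad S=\sum_kv_kz_{L,k}z_{L,k}^{\mathsf T}$$

for deterministic $m_k\in\mathbb R$ and $v_k>0$. Under $\pi_K$ it is $\mathcal N(\hat\mu_*,\hat C_*)$, given by (2) with $\hat\Sigma$ in place of $\Sigma$. The distributions $Tq_0$ and $\pi_K$ have the same conditional law given $(H,f)$. Hence

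$$\mathrm{KL}[Tq_0\|\pi_K]=\mathrm{KL}[q_0(H)\|\pi_K(H)]+\mathbb E_{q_0}\mathrm{KL}[\mathcal N(\mu,S)\|\mathcal N(\hat\mu_*,\hat C_*)].\tag{16}$$

The density of $\pi_K(H)$ with respect to $p(H)$ is $\mathcal N(y;0,\hat\Sigma+\sigma^2I)/Z_K$. It tends to one in prior probability, so these two laws merge in total variation.

**Part (a).** Suppose that (16) tends to zero along a subsequence. By Pinsker's inequality, $q_0(H)$ and $p(H)$ merge in total variation. The second term of (16) then forces $S\to C_*$ in prior probability. By Fubini's theorem, we can fix values of $\hat\Sigma_L$ tending to $\Sigma_L$ along which this convergence holds conditionally. The $z_{L,k}$ are then i.i.d. with bounded moments, and $|z_{L,k}|^2$ has a non-degenerate limit law.

For each $k$, the trace of $S$ is the sum of $v_k|z_{L,k}|^2$ and an independent remainder. Since the trace converges to a constant, $\max_kv_k\to0$. Put $V=\sum_kv_k$. The mean of $S$ is $V(\Sigma+o(1))$, and its entries have variance at most $CV\max_kv_k=o(V)$. Thus $V$ is bounded, and $C_*$ is a multiple of $\Sigma$. By (2), $\Sigma$ is a multiple of the identity.

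**Part (b).** Fix $\theta\in(0,1]$ and $\kappa'$ with $\theta\kappa<\kappa'<1$. Use the inner product $\langle u,v\rangle=u^{\mathsf T}\hat C_*^{-1}v$, and put $\hat\kappa=\langle\hat\mu_*,\hat\mu_*\rangle$. Let $E=\{\|\hat\Sigma-\Sigma\|\le\eta\}$, where $\eta$ is so small that $\hat\Sigma\succ0$ and $\theta\hat\kappa\le\kappa'$ on $E$. Define

$$U=1_E\Big(\tfrac12\theta^2\hat\kappa\langle\mu,\mu\rangle-\theta\langle\mu,\hat\mu_*\rangle+\tfrac12\theta\hat\kappa\Big),$$

$$W=1_E\Big(\tfrac12\theta(1-\kappa')\langle\mu,\mu\rangle+\mathrm{KL}[\mathcal N(0,S)\|\mathcal N(0,\hat C_*)]\Big).$$

The conditional divergence in (16) is at least $U+W$.

Negate all pre-activations in layer $L$. Since $\phi$ is odd, this preserves $\hat\Sigma$ and $\pi_K(H)$, and it negates $\mu$. The average of $e^{-U}$ over the two signs is at most $e^{-\theta\hat\kappa/2}$ on $E$, by $\cosh x\le e^{x^2/2}$ and Cauchy–Schwarz. Thus $\mathbb E_{\pi_K}e^{-U}\le e^{-\theta\kappa/2}+o(1)$, uniformly in $q_0$. Apply the Donsker–Varadhan inequality with $-U$ to the first term of (16). This gives

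$$\mathrm{KL}[Tq_0\|\pi_K]\ge\theta\kappa/2+\mathbb E_{q_0}W-o(1).\tag{17}$$

Since $W\ge0$, taking the supremum over $\theta$ proves (b).

**Part (c).** Here $\kappa=\Sigma y^2/(\sigma^2(\Sigma+\sigma^2))<1$, so (17) holds with $\theta=1$. Prior hidden weights, together with output weights $\mathcal N(0,(C_*/\Sigma)I)$, give a divergence of at most

$$\mathrm{KL}[\mathcal N(0,C_*)\|\pi_\infty]+o(1)=\kappa/2+o(1).$$

Every asymptotically optimal sequence therefore has $\mathbb E_{q_0}W\to0$. By (3), $\hat\Sigma\to\Sigma$ in probability along such a sequence. Hence $\mu\to0$ and $S\to C_*$ in probability. ∎

## F Proof of Theorem 4

Write $G=G_{\rm all}$, let $w_k$ be the output weights, and let $v_{kj}$ be the variances of the weights in layer $L$.

**Consequences of the bounded divergence.** Since $q^G\ge q_0/|G|$, we have $\mathrm{KL}[q_0\|p]\le\mathrm{KL}[q^G\|p]+\ln|G|=O(K\ln K)$. The inequality $x-1-\ln x\ge(\sqrt x-1)^2$ then gives

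$$\sum_{k,j}(\sqrt{v_{kj}}-1)^2=O(K\ln K).\tag{18}$$

Under the prior, the following limits hold in probability:

$$\hat\Sigma_L\to\Sigma_L,\qquad\frac{\max_j|z_{L-1,j}|^2}{\sqrt K}\to0,\qquad\frac1K\sum_k|h_{L,k}|^2\to\operatorname{tr}\Sigma_L,\qquad\frac1K\sum_k(w_k^2,w_k^4)\to(1,3).\tag{19}$$

By (3), they hold under $q^G$. They concern permutation-invariant statistics, so they also hold under $q_0$.

**The last hidden layer is close to pure noise.** Decompose $h_{L,k}=u_k+h_k^0+\tilde h_k$, where

$$u_k=A_Lm_{L,k},\qquad h_k^0=A_L\omega_k,\qquad\tilde h_k=A_L(V_{L,k}^{1/2}-I)\omega_k.$$

Let $\mathbb E'$ and $\mathrm{Var}'$ refer to the $\omega_k$ alone. By (18) and (19), in probability,

$$\frac1K\sum_k\mathbb E'|\tilde h_k|^2=\frac1{K^2}\sum_{k,j}(\sqrt{v_{kj}}-1)^2|z_{L-1,j}|^2\to0.$$

It follows from (19) that $K^{-1}\sum_k|u_k+h_k^0|^2\to\operatorname{tr}\Sigma_L$. The law of large numbers gives the same limit for $K^{-1}\sum_k|h_k^0|^2$. Put $Q=K^{-1}\sum_k|u_k|^2$. The cross term $2K^{-1}\sum_ku_k^{\mathsf T}h_k^0$ is conditionally a centred Gaussian with variance at most $4\|\hat\Sigma_L\|Q/K$. Hence $Q+\sqrt Q\,O_{\mathbb P}(K^{-1/2})\to0$, and so $Q\to0$ in probability.

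**Predictive variance.** Put $\eta_k^2=|u_k|^2+\mathbb E'|\tilde h_k|^2$ and $s_K^2=\mathrm{Var}'(v^{\mathsf T}\phi(h_k^0))$. In probability,

$$\frac1K\sum_k\eta_k^2\to0,\qquad s_K^2\to v^{\mathsf T}\Sigma v-(v^{\mathsf T}\bar z)^2.$$

Since $\phi$ is Lipschitz, the conditional standard deviation of $v^{\mathsf T}z_{L,k}$ is at least $s_K-C\eta_k$. The units are conditionally independent, so by Cauchy–Schwarz

$$\mathrm{Var}'(v^{\mathsf T}f)\ge\frac{s_K^2}K\sum_kw_k^2-2Cs_K\Big(\frac1K\sum_kw_k^4\Big)^{1/2}\Big(\frac1K\sum_k\eta_k^2\Big)^{1/2}.$$

The right side converges in probability to the right side of (8). Fatou's lemma and the law of total variance prove (8).

**The gap.** Consider an asymptotically optimal sequence. Its divergence from $\pi_K$ is bounded, because $q_0=p$ is admissible. By Sec. 2.2, (8) applies to it.

For $\theta\in(0,1)$, put $U=\theta|\Pi(f-\mu_*)|^2/2\sigma^2$. The function $\ell e^U$ is bounded and continuous, so $\mathbb E_{\pi_K}e^U\to\mathbb E_{\pi_\infty}e^U$. By (8) and the Donsker–Varadhan inequality,

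$$\liminf_K\Delta_K(G)\ge\frac{\theta\operatorname{tr}\Sigma_\perp}{2\sigma^2}+\frac12\ln\det\Big(I-\frac\theta{\sigma^2}\Pi C_*\Pi\Big).$$

Let $\theta\uparrow1$. As operators on the range of $\Pi$,

$$I-\Pi C_*\Pi/\sigma^2=\Pi(I+\Sigma/\sigma^2)^{-1}\Pi\succeq(I+\Sigma_\perp/\sigma^2)^{-1},$$

by the Schur complement formula. This proves (9). ∎
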